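# Spurious Minimizers of the Vector-Valued Implicit Lagrangian on Nonpolyhedral Symmetric Cones: Sharp Bounds on Their Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong, Tunçel and Xiu introduced a vector-valued implicit Lagrangian $\Phi_\alpha$, which turns the symmetric cone complementarity problem into a smooth equation. They proved that its trace has no spurious stationary points for smooth strongly monotone problems. We show that, on every nonpolyhedral symmetric cone and for every admissible $\alpha$, this guarantee extends to no norm of $\Phi_\alpha$. More generally, for each continuous $h$ with a unique global minimizer at the origin, $h(\Phi_\alpha)$ has a spurious local minimizer for some strongly convex quadratic program. We also find the worst factor by which $\|\Phi_\alpha\|$ must rise along a continuous path to the solution. For a fixed nonpolyhedral cone and fixed $\alpha$, it has exact order $\kappa$ over strongly monotone maps of condition number $\kappa$, and exact order $\sqrt\kappa$ over the gradient maps among them. On the orthant it equals one. Finally, for products of second-order cones, we characterize the $C^1$ functions $h$ for which $h(\Phi_\alpha)$ has no spurious stationary points on strongly convex quadratic programs. On the range of $\Phi_\alpha$, they depend only on the traces of the blocks.

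**Keywords:** Symmetric cone complementarity problem, Jordan algebra, vector-valued implicit Lagrangian, merit function, spurious local minimizer.

**AMS Subject Classification:** 90C33, 65K05, 17C20

## 1 Introduction

Consider a Euclidean Jordan algebra $\mathcal J$ with cone of squares $K$, and a mapping $F:\mathcal J\to\mathcal J$. The symmetric cone complementarity problem (SCCP) asks for a point $x$ with

$$x\in K,\qquad F(x)\in K,\qquad \langle x,F(x)\rangle=0. \tag{1.1}$$

For the nonnegative orthant, Mangasarian and Solodov (1993) recast (1.1) as the unconstrained minimization of the *implicit Lagrangian*. Yamashita and Fukushima (1995) proved that a stationary point of this function solves the problem if the Jacobian of $F$ is positive definite there. Facchinei and Kanzow (1997) found a necessary and sufficient condition. Extensions to other cones are due to Tseng, Yamashita and Fukushima (1996) and Tseng (1998); see Chen (2025) for a survey of complementarity functions.

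Kong, Tunçel and Xiu (2009) defined the *vector-valued implicit Lagrangian*

$$\Phi_\alpha(x,y)=x\circ y+\frac1{2\alpha}\left\{(x-\alpha y)_+^2-x^2+(y-\alpha x)_+^2-y^2\right\},\qquad 0<\alpha\ne1, \tag{1.2}$$

and showed that (1.1) is equivalent to the system

$$\Theta(x,y):=\big(\Phi_\alpha(x,y),\;y-F(x)\big)=0. \tag{1.3}$$

They suggested Gauss–Newton and hybrid methods for (1.3), noting that such methods require a scalar measure of the size of $\Phi_\alpha$. For the measure $\varphi_\alpha=\langle e,\Phi_\alpha\rangle$, they proved the analogue of the Yamashita–Fukushima theorem and a global error bound.

The Gauss–Newton method, however, minimizes a norm of the residual. On the orthant this causes no difficulty. On the semidefinite and second-order cones, stationary points of the squared norm of the Fischer–Burmeister function also solve monotone problems (Tseng 1998, Chen and Tseng 2005). The closest earlier study of $\|\Phi_\alpha\|^2$ that we know is by Pan and Chen (2009), who gave conditions for its coercivity. To our knowledge, its local minimizers on nonpolyhedral cones have not been analyzed.

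We call a local minimizer or stationary point *spurious* if it does not solve the problem. To quantify the obstruction, suppose that (1.1) has a unique solution $x^*$, and put $E(x)=\|\Phi_\alpha(x,F(x))\|$. The *depth* of a point $\bar x\neq x^*$ is

$$D(F,\bar x):=\inf_{\omega}\ \max_{0\le t\le1}\frac{E(\omega(t))}{E(\bar x)}, \tag{1.4}$$

where $\omega$ ranges over the continuous paths from $\bar x$ to $x^*$. Let $D_{\rm mon}(\kappa)$ be the supremum of (1.4) over all $\bar x$ and all strongly monotone Lipschitz maps of condition number at most $\kappa$. Define $D_{\rm grad}(\kappa)$ in the same way for gradient maps. We prove that, for every nonpolyhedral symmetric cone and every $\kappa\ge1$,

$$\frac{\kappa}{13}\le D_{\rm mon}(\kappa)\le C\kappa,\qquad\qquad \frac{\sqrt\kappa}{25}\le D_{\rm grad}(\kappa)\le C\sqrt\kappa, \tag{1.5}$$

where $C$ depends only on $\alpha$ and $\dim\mathcal J$. Affine maps give the lower bounds. On the orthant both quantities equal one.

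Section 3 derives a limit formula for $\Phi_\alpha$ along a face of $K$. Section 4 uses it to construct deep spurious minimizers, and deduces that no continuous measure of distance from the origin avoids them. Section 5 proves the matching upper bounds; the bound $C\kappa$ also holds under the uniform Cartesian P-property. In Section 6 we admit arbitrary $C^1$ functions of $\Phi_\alpha$. We show that those without spurious stationary points on strongly convex quadratic programs depend only on the block traces, throughout an explicit cone containing $K$. For products of second-order cones, and for real-analytic functions on any symmetric cone, this gives a complete characterization. Section 7 contains final remarks.

**Notation.** Since $\Phi_{1/\alpha}=-\Phi_\alpha$, we assume $\alpha>1$ and write

$$\Phi=\Phi_\alpha,\qquad \varphi=\varphi_\alpha,\qquad \gamma=\frac{\alpha^2-1}{2\alpha}.$$

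The set of complementary pairs is $\Gamma=\{(u,v)\in K\times K:\langle u,v\rangle=0\}$. The constants implicit in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $\alpha$ and $\dim\mathcal J$.

## 2 Preliminaries

The algebraic facts below are in Chapters III and IV of Faraut and Korányi (1994). We use the trace inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Primitive idempotents then have norm one, and $\|x\circ y\|\le\|x\|\|y\|$. The rank of $\mathcal J$ is $r$, its identity is $e$, and $L(x)y=x\circ y$. The projection of $x$ onto $K$ is $x_+$.

Each $x$ has a spectral decomposition $x=\sum_i\lambda_ic_i$ in a Jordan frame. The frame gives an orthogonal decomposition $\mathcal J=\bigoplus_{i\le j}J_{ij}$, and $L(x)$ acts on $J_{ij}$ as multiplication by $(\lambda_i+\lambda_j)/2$. Moreover,

$$f^2=\tfrac12\|f\|^2(c_i+c_j)\qquad\text{for } f\in J_{ij},\ i\ne j. \tag{2.1}$$

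For an idempotent $c$, let $J(c,1)$, $J(c,\frac12)$ and $J(c,0)$ be the eigenspaces of $L(c)$. Write $x=x_1+x_{1/2}+x_0$ accordingly. The spaces $J(c,1)$ and $J(c,0)$ are subalgebras that annihilate each other. Multiplication by their elements preserves $J(c,\frac12)$, and $x_{1/2}^2\in J(c,1)\oplus J(c,0)$. If $c$ is primitive, then $J(c,1)=\mathbb Rc$.

The algebra is a product $\mathcal J_1\times\dots\times\mathcal J_m$ of simple algebras of ranks $r_1,\dots,r_m$. The blocks of $x$ are denoted by $x^{(\nu)}$. In a simple algebra every $J_{ij}$ is nonzero, and the identity component of the automorphism group acts transitively on the primitive idempotents. The cone $K$ is polyhedral exactly when all $r_\nu=1$, in which case it is an orthant.

If $F$ is strongly monotone with modulus $\rho$ and Lipschitz with constant $\ell$, we call $\ell/\rho$ its *condition number*. The map has the *uniform Cartesian P-property* with modulus $\rho>0$ if

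$$\max_\nu\,\big\langle (x-x')^{(\nu)},(F(x)-F(x'))^{(\nu)}\big\rangle\ge\rho\|x-x'\|^2\qquad\text{for all }x,x'.$$

Strong monotonicity with modulus $\rho$ implies this property with modulus $\rho/m$. We call (1.1) a *strongly convex quadratic program* if $F$ is affine with a self-adjoint positive definite linear part.

By (1.2), $\Phi$ is symmetric in its two arguments and positively homogeneous of degree two. We also use the following known results.

**Proposition 2.1** (Kong, Tunçel and Xiu 2009, Theorems 3.2, 4.1, 4.3, 6.2, 6.3, Proposition 4.4 and (6.6))

(a) *The function $\varphi$ is nonnegative. Each of $\Phi$, $\varphi$ and $\nabla\varphi$ vanishes exactly on $\Gamma$.*

(b) *$\langle\nabla_x\varphi,\nabla_y\varphi\rangle\ge0$ everywhere.*

(c) *$\varphi(x,y)\ge\frac{\alpha-1}{\alpha}\|x-(x-y)_+\|^2$.*

(d) *If $F$ is Lipschitz and has the uniform Cartesian P-property, then (1.1) has a unique solution $x^*$, and $\varphi(x,F(x))$ is bounded below by a positive multiple of $\|x-x^*\|^2$.*

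## 3 Jacobian and Limit Along a Face

Put $S(x)=x_+^2$. Since $S(x)+S(-x)=x^2$, definition (1.2) can be rewritten as

$$2\alpha\,\Phi(x,y)=(\alpha^2-1)x^2+S(x-\alpha y)-S(\alpha x-y). \tag{3.1}$$

For $s,t\ge0$, define

$$\sigma(s,t)=\frac{2s^2}{s+t},\qquad \tau(s,t)=\frac{(\alpha^2-1)\,s\,t^2}{(s+\alpha t)(\alpha s+t)},$$

both with value zero at the origin. We apply these functions to commuting positive semidefinite operators through a common orthonormal eigenbasis.

**Lemma 3.1** *The Jacobian of $\Phi$ is globally Lipschitz, with a constant depending only on $\alpha$ and $\dim\mathcal J$. At a point $(u,v)\in\Gamma$, the partial Jacobians are*

$$\Phi_x'(u,v)=\tau(L(u),L(v)),\qquad \Phi_y'(u,v)=\tau(L(v),L(u)). \tag{3.2}$$

**Proof.** By the differentiation formula for Löwner operators (Sun and Sun 2008), $S$ is continuously differentiable. If $x=\sum_i\lambda_ic_i$, then $S'(x)$ acts on $J_{ij}$ as the divided difference of $t\mapsto t_+^2$ at $\lambda_i,\lambda_j$. Checking the possible signs of $\lambda_i,\lambda_j$ gives

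$$S'(x)=\sigma\big(L(x_+),L((-x)_+)\big).$$

The function $\sigma$ is Lipschitz on the closed quadrant. We transfer this property to operators by a standard argument (cf. Kittaneh 1985). Let two commuting pairs $(A,B)$ and $(A',B')$ have orthonormal eigenbases $\{w_i\}$ and $\{w'_j\}$, with joint eigenvalues $\mu_i,\mu'_j\in\mathbb R^2_+$. Then

$$\big\langle w_i,(\sigma(A,B)-\sigma(A',B'))w_j'\big\rangle=\big(\sigma(\mu_i)-\sigma(\mu'_j)\big)\langle w_i,w'_j\rangle .$$

Squaring and summing gives, in the Frobenius norm,

$$\|\sigma(A,B)-\sigma(A',B')\|^2\lesssim\|A-A'\|^2+\|B-B'\|^2.$$

The projection onto $K$ is nonexpansive, so $S'$ is Lipschitz. By (3.1), so is $\Phi'$.

If $(u,v)\in\Gamma$, then $u=(u-v)_+$ and $v=(v-u)_+$ share a Jordan frame. Formula (3.1) gives

$$2\alpha\,\Phi'_x(u,v)=2(\alpha^2-1)L(u)+\sigma(L(u),\alpha L(v))-\alpha\,\sigma(\alpha L(u),L(v)).$$

The first formula in (3.2) now follows from the identity

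$$(\alpha^2-1)s+\frac{s^2}{s+\alpha t}-\frac{\alpha^3s^2}{\alpha s+t}=\alpha\,\tau(s,t).$$

The second follows by symmetry. $\square$

The next formula underlies all our examples.

**Lemma 3.2** *Let $c$ be an idempotent and $c'=e-c$. Then*

$$\lim_{\Lambda\to\infty}\Phi(x,y+\Lambda c')=\Phi(x_1,y_1)+\gamma\,(x^2-x_1^2), \tag{3.3}$$

*uniformly on bounded sets. The Jacobians with respect to $(x,y)$ converge as well.*

**Proof.** Fix $a\in\mathcal J$. The point $p_\Lambda=(a-\Lambda c')_+$ minimizes $\frac12\|p-a\|^2+\Lambda\langle p,c'\rangle$ over $K$. The point $p^\circ=(a_1)_+$ is the projection of $a$ onto the face

$$K\cap J(c,1)=\{p\in K:\langle p,c'\rangle=0\}.$$

Comparing objective values gives

$$\tfrac12\|p_\Lambda-a\|^2+\Lambda\langle p_\Lambda,c'\rangle\le\tfrac12\|p^\circ-a\|^2 .$$

Thus $p_\Lambda$ is bounded, and each cluster point lies in the face and is at least as close to $a$ as $p^\circ$. Hence $p_\Lambda\to p^\circ$. The maps $a\mapsto p_\Lambda$ are nonexpansive, so the convergence is uniform on bounded sets. Substitution in (3.1) proves (3.3).

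Let $\Delta_\Lambda(x,y)$ be $\Phi(x,y+\Lambda c')$ minus its limit. By Lemma 3.1, $\Delta'_\Lambda$ is Lipschitz uniformly in $\Lambda$. Taylor's formula gives, for $0<s\le1$,

$$\|\Delta_\Lambda'(z)\|\le\frac2s\sup_{\|z'-z\|\le1}\|\Delta_\Lambda(z')\|+O(s).$$

Let $\Lambda\to\infty$ and then $s\to0$. $\square$

## 4 Deep Spurious Minimizers

We first record the cases in which there is no obstruction. The descent argument is the familiar one for the implicit Lagrangian (cf. Yamashita and Fukushima 1995).

**Proposition 4.1** *Let $F$ be strongly monotone and Lipschitz. Suppose either that $\psi=\varphi$, or that $K$ is polyhedral and $\psi=\|\Phi\|^2$. Then $x\mapsto\psi(x,F(x))$ has no spurious local minimizer, and its nonempty strict sublevel sets are path connected. In particular, all depths equal one when $K$ is polyhedral.*

**Proof.** Let $x\ne x^*$ and $(d_x,d_y)=\nabla\psi(x,F(x))$. This vector is nonzero by Euler's identity for homogeneous functions. Also $\langle d_x,d_y\rangle\ge0$ by Proposition 2.1(b), applied coordinatewise in the second case.

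If $d_y\neq0$, a step from $x$ to $x-sd_y$ changes the objective by

$$-s\langle d_x,d_y\rangle+\langle d_y,F(x-sd_y)-F(x)\rangle+o(s)\le-s\rho\|d_y\|^2+o(s).$$

If $d_y=0$, then $-d_x$ is a descent direction. So $x$ is not a local minimizer.

The sublevel sets are bounded by Proposition 2.1(d) and the inequality $\varphi\le\sqrt r\,\|\Phi\|$. Each component of a strict sublevel set therefore contains a local minimizer, which must be $x^*$. Such a set is thus open and connected. $\square$

On every other symmetric cone, the depth is unbounded.

**Theorem 4.2** *Let $K$ be nonpolyhedral and $N\ge4$. There exist a compact convex set $\Omega$, a point $\bar x\in\operatorname{int}\Omega$, and a strongly monotone affine map $F$ with solution $x^*\notin\Omega$, such that $E(\bar x)\le\gamma$ and*

$$\|\Phi(x,F(x)+d)\|>\frac N{12}\,E(\bar x)\qquad\text{for all }x\in\partial\Omega,\ \|d\|\le\frac N8. \tag{4.1}$$

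*In particular, $D(F,\bar x)\ge N/12$. The map can be chosen with condition number $\sqrt{1+N^2}$. It can also be chosen with a self-adjoint linear part and condition number at most $4(1+N^2)$.*

**Proof.** Choose a Jordan frame with $J_{12}\ne\{0\}$ and a unit vector $f\in J_{12}$. Put $c=c_1$, and write

$$\xi=\langle x,c\rangle,\qquad t=\langle x,f\rangle.$$

Let $Q$ be the identity on $\{c,f\}^\perp$. On the plane with orthonormal basis $(c,f)$, let it have one of the matrices

$$\begin{pmatrix}1&N\\-N&1\end{pmatrix},\qquad\begin{pmatrix}1&N\\N&1+2N^2\end{pmatrix}.$$

The first choice has modulus $1$ and norm $\sqrt{1+N^2}$. The second matrix has determinant $1+N^2$ and trace $2(1+N^2)$, so the spectrum of $Q$ then lies in $[\frac12,\,2(1+N^2)]$.

For $\Lambda>0$, define

$$F(x)=Q(x-Nc)+\Lambda(e-c),\qquad \bar x=f,$$

$$\Omega=\{x:\ |\xi|\le N/2,\ \|x-\xi c\|\le rN\}.$$

Then $x^*=Nc$ solves (1.1), $x^*\notin\Omega$, and $\bar x\in\operatorname{int}\Omega$.

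The coefficient of $c$ in $F(x)+d$ is

$$\eta=\xi-N+Nt+\langle d,c\rangle .$$

By (3.1), $\Phi(\xi c,\eta c)=\gamma\chi c$, where

$$\chi=\xi^2+\frac{(\xi-\alpha\eta)_+^2-(\alpha\xi-\eta)_+^2}{\alpha^2-1}.$$

We have $\chi\ge0$ by Proposition 2.1(a). If $\xi\ge0\ge\eta$, expansion gives $\chi=\eta^2$. If $\xi\le0$, then $\alpha\xi-\eta\le(\xi-\alpha\eta)/\alpha$, and hence $\chi\ge\xi^2$.

By Lemma 3.2, $\gamma^{-1}\Phi(x,F(x)+d)$ converges as $\Lambda\to\infty$ to

$$G(x,d)=\big[x_{1/2}^2+x_0^2+\chi c\big]+\big[\xi x_{1/2}+2x_0\circ x_{1/2}\big], \tag{4.2}$$

uniformly for $x\in\Omega$ and $\|d\|\le N/8$. The two brackets are orthogonal. The first is a sum of elements of $K$, whose mutual inner products are nonnegative. Therefore

$$\|G\|\ge\max\big\{\chi,\ \|x_0^2\|,\ \|\xi x_{1/2}+2x_0\circ x_{1/2}\|\big\},\qquad \operatorname{tr}G\ge\|x-\xi c\|^2 .$$

We claim that $\|G(x,d)\|\ge N/16$ for $x\in\partial\Omega$ and $\|d\|\le N/8$.

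*Case 1:* $\|x-\xi c\|=rN$. Then $\|G\|\ge\operatorname{tr}G/\sqrt r\ge N^2$.

*Case 2:* $\xi=-N/2$. Then $\chi\ge N^2/4$.

*Case 3:* $\xi=N/2$ and $t\le1/4$. Then $\eta\le-N/8$, so $\chi=\eta^2\ge N^2/64\ge N/16$.

*Case 4:* $\xi=N/2$ and $t>1/4$. If $x_0$ has an eigenvalue below $-N/4$, then $\|x_0^2\|\ge N^2/16$. Otherwise, all eigenvalues of $\xi I+2L(x_0)$ on $J(c,\frac12)$ are at least $N/4$. Since $\|x_{1/2}\|\ge t$, the second bracket in (4.2) then has norm at least $N/16$.

This proves the claim. At $(x,d)=(f,0)$ we have $\xi=\eta=0$. Thus $G=f^2$, which has norm $1/\sqrt2$ by (2.1). Since $\sqrt2/16>1/12$, both (4.1) and $E(\bar x)\le\gamma$ hold for all sufficiently large $\Lambda$. Every path from $\bar x$ to $x^*$ meets $\partial\Omega$, which gives the bound on the depth. $\square$

**Remark.** The mechanism is visible on the segment $x=tf+(1-t)Nc$ from $\bar x$ to $x^*$. There $\eta=0$, and

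$$G(x,0)=t^2f^2+Nt(1-t)f .$$

As $t$ goes from one to zero, the trace $t^2$ decreases, while the traceless term grows to norm $N/4$ before it vanishes. The solution is strictly complementary, since $x^*+F(x^*)\in\operatorname{int}K$.

Because the depth is unbounded, changing the norm cannot help. By a *residual measure* on a Euclidean space we mean any continuous function $h$ with $h(z)>h(0)$ for all $z\ne0$. No smoothness, convexity or homogeneity is assumed.

**Corollary 4.3** *For each $\alpha>1$, the following statements are equivalent.*

(a) *$K$ is polyhedral.*

(b) *There is a residual measure $h$ on $\mathcal J$ such that, for every strongly convex quadratic program, every local minimizer of $h(\Phi(x,F(x)))$ solves (1.1).*

(c) *There is a residual measure $H$ on $\mathcal J\times\mathcal J$ such that, for every strongly convex quadratic program, every local minimizer of $H(\Theta(x,y))$ solves (1.3).*

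**Proof.** Suppose (a) holds. Proposition 4.1 gives (b). For (c), take $H=\|\cdot\|^2$, and let $(d_x,d_y)$ be the gradient of $\|\Phi\|^2$. At a stationary point of $\|\Theta\|^2$,

$$d_y+2(y-F(x))=0,\qquad d_x+F'(x)^Td_y=0.$$

Since $\langle d_x,d_y\rangle\ge0$ and $F'(x)$ is positive definite, $d_x=d_y=0$. Hence $y=F(x)$, and $\Phi(x,y)=0$ by Euler's identity.

Now let $K$ be nonpolyhedral, and let $H$ be any residual measure on $\mathcal J\times\mathcal J$. Its minimum $\delta$ on the unit sphere exceeds $H(0)$. Choose $N>\max\{12,6\gamma\}$ such that $H<\delta$ on the closed ball of radius $12/N$. Take the self-adjoint example of Theorem 4.2, and define $s>0$ by $s^2E(\bar x)=12/N$. Since $E(\bar x)\le\gamma$, we have $sN/8\ge1$.

Replace $F$ by $F_s(x)=sF(x/s)$, and let $\Theta_s$ be the corresponding map (1.3). The set

$$\mathcal C=\{(x,y):x\in s\Omega,\ \|\Theta_s(x,y)\|\le1\}$$

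is compact and contains no zero of $\Theta_s$. By (4.1) and homogeneity, none of its points has $x\in\partial(s\Omega)$. It contains $(s\bar x,F_s(s\bar x))$, where $\|\Theta_s\|=12/N$.

A minimizer of $H\circ\Theta_s$ over $\mathcal C$ therefore has value below $\delta$, and so satisfies $\|\Theta_s\|<1$. It lies in the interior of $\mathcal C$ and is a spurious local minimizer. Thus (c) fails. The same argument, applied to $h$ and the set $\{x\in s\Omega:\|\Phi(x,F_s(x))\|\le1\}$, shows that (b) fails. $\square$

For the Euclidean norm, $N=13$ in Theorem 4.2 already produces a spurious local minimizer of $E$ in $\operatorname{int}\Omega$. Such minimizers therefore occur for strongly monotone affine maps of condition number below $14$, for every $\alpha$ and every nonpolyhedral $K$.

## 5 Matching Upper Bounds

We first describe the size of $\Phi$ in terms of the shifts that make a pair complementary. Put

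$$V(x,y;p,q)=\|x\circ p\|+\|y\circ q\|+\|p\|^2+\|q\|^2 .$$

**Proposition 5.1** *Let $x,y\in\mathcal J$.*

(i) *If $(x-p,y-q)\in\Gamma$, then $\|\Phi(x,y)\|\lesssim V(x,y;p,q)$.*

(ii) *There exist $p,q$ with $(x-p,y-q)\in\Gamma$ and $V(x,y;p,q)\lesssim\|\Phi(x,y)\|$.*

**Proof.** (i) Expand $\Phi$ about $(u,v)=(x-p,y-q)$, where it vanishes. Since $0\le\tau(s,t)\le2\gamma s$, Lemma 3.1 gives

$$\|\Phi(x,y)\|\lesssim\|u\circ p\|+\|v\circ q\|+\|p\|^2+\|q\|^2\lesssim V(x,y;p,q).$$

(ii) We use induction on the rank; the zero algebra is trivial. If $\Phi(x,y)=0$, take $p=q=0$. Otherwise, by homogeneity, assume $\|\Phi(x,y)\|=1$.

Let $R=x-(x-y)_+$. Then

$$(x-R,\,y-R)=\big((x-y)_+,(y-x)_+\big)\in\Gamma,$$

and $\|R\|\lesssim1$ by Proposition 2.1(c). All eigenvalues of $x$ and $y$ are at least $-\|R\|$. Let $\lambda$ be the largest of these eigenvalues. By symmetry, assume that it belongs to $x$. If $\lambda\le2\|R\|+1$, then $\|x\|,\|y\|\lesssim1$, and we take $(p,q)=(x,y)$.

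Suppose $\lambda>2\|R\|+1$, so that $\|x\|,\|y\|\lesssim\lambda$. Let $c$ be a primitive idempotent belonging to $\lambda$ in a Jordan frame of $x$. Then $x=\lambda c+x_0$. Put

$$W=J(c,1)\oplus J(c,\tfrac12),\qquad \hat q=y-y_0\in W.$$

From $(x-R)\circ(y-R)=0$ we obtain

$$\|x\circ y\|=\|R\circ(x+y)-R^2\|\lesssim\lambda.$$

The operator $L(x)$ preserves $W$ and $J(c,0)$, and its eigenvalues on $W$ are at least $\lambda/4$. Hence $\|\hat q\|\lesssim1$.

Consider the complementary pair $u=(x-y_0)_+$, $v=(y_0-x)_+$. By nonexpansiveness, it is within $O(1)$ of both $(x,y)$ and $(x,y_0)$. Lemma 3.1 yields

$$\Phi(x,y)=\Phi(x,y_0)+\tau(L(v),L(u))\,\hat q+O(1). \tag{5.1}$$

The first term on the right is $\Phi(\lambda c,0)+\Phi(x_0,y_0)=\Phi(x_0,y_0)$, which lies in $J(c,0)$. The second lies in $W$, because $u$ and $v$ have a common Jordan frame containing $c$. The two terms are orthogonal, so both are $O(1)$.

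On $W$, the eigenvalues of $L(u)$ are at least $\lambda/2$, and those of $L(v)$ are $O(\lambda)$. Since $\tau(s,t)\gtrsim s$ whenever $s\lesssim t$, it follows that $\|v\circ\hat q\|\lesssim1$. We have proved

$$\|\hat q\|\lesssim1,\qquad\|y\circ\hat q\|\lesssim1,\qquad\|\Phi(x_0,y_0)\|\lesssim1 .$$

The algebra $J(c,0)$ has rank $r-1$. By induction, it contains $p,\tilde q$ such that $(x_0-p,\,y_0-\tilde q)$ is complementary and $V(x_0,y_0;p,\tilde q)\lesssim1$. Set $q=\hat q+\tilde q$. Then

$$(x-p,\,y-q)=(\lambda c+x_0-p,\ y_0-\tilde q)\in\Gamma .$$

Finally, $x\circ p=x_0\circ p$ and $y\circ q=y\circ\hat q+y_0\circ\tilde q+\hat q\circ\tilde q$. Thus $V(x,y;p,q)\lesssim1$. $\square$

We reach the solution by removing the two shifts one after the other. The correct order depends on the scale of $F$.

**Theorem 5.2** *Let $F$ be Lipschitz with constant $\ell$, and let $\bar x$ be any point that does not solve (1.1).*

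(i) *If $F$ has the uniform Cartesian P-property with modulus $\rho$, then $D(F,\bar x)\lesssim\ell/\rho$.*

(ii) *If $F$ is a gradient map and is strongly monotone with modulus $\rho$, then $D(F,\bar x)\lesssim\sqrt{\ell/\rho}$.*

**Proof.** Put $\theta=\ell/\rho$ in case (i) and $\theta=\sqrt{\ell/\rho}$ in case (ii). Then $\theta\ge1$. Apply Proposition 2.1(d) to $u\mapsto F(u+p)-q$. For each $(p,q)$, it gives a unique point $x(p,q)$ with

$$\big(x(p,q)-p,\ F(x(p,q))-q\big)\in\Gamma .$$

Take two parameter pairs. Denote the corresponding differences by $\Delta p,\Delta q,\Delta x,\Delta y$, where $y=F(x)$. Complementarity gives

$$\big\langle(\Delta x-\Delta p)^{(\nu)},(\Delta y-\Delta q)^{(\nu)}\big\rangle\le0\qquad\text{for every }\nu. \tag{5.2}$$

Let $\Sigma=\max_\nu\langle\Delta x^{(\nu)},\Delta y^{(\nu)}\rangle$ in case (i), and $\Sigma=\langle\Delta x,\Delta y\rangle$ in case (ii). In both cases,

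$$\Sigma\ge\rho\|\Delta x\|^2,\qquad \Sigma\ge\frac{\|\Delta y\|^2}{\theta^2\rho},\qquad \Sigma\ge\frac{\|\Delta x\|\,\|\Delta y\|}{\theta}.$$

In case (i), the second inequality follows from the first and Lipschitz continuity. In case (ii), it is the standard inequality $\langle\Delta x,\Delta y\rangle\ge\|\Delta y\|^2/\ell$ for Lipschitz gradients of convex functions (Nesterov 2004, Theorem 2.1.5). The third is the geometric mean of the first two.

By (5.2), $\Sigma\le\|\Delta x\|\|\Delta q\|$ when $\Delta p=0$, and $\Sigma\le\|\Delta p\|\|\Delta y\|$ when $\Delta q=0$. Consequently,

$$\Delta p=0\ \Longrightarrow\ \|\Delta x\|\le\|\Delta q\|/\rho,\quad\|\Delta y\|\le\theta\|\Delta q\|, \tag{5.3}$$

$$\Delta q=0\ \Longrightarrow\ \|\Delta x\|\le\theta\|\Delta p\|,\quad\|\Delta y\|\le\theta^2\rho\|\Delta p\|. \tag{5.4}$$

Let $\bar y=F(\bar x)$ and $\varepsilon=E(\bar x)^{1/2}$. Choose $(p,q)$ for $(\bar x,\bar y)$ by Proposition 5.1(ii). Then $\bar x=x(p,q)$, $x^*=x(0,0)$, and $\|p\|,\|q\|\lesssim\varepsilon$. For $s,t\in[0,1]$, put $x=x(sp,tq)$ and $y=F(x)$. Proposition 5.1(i) gives

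$$E(x)\lesssim\varepsilon^2+\varepsilon\big(s\|x-\bar x\|+t\|y-\bar y\|\big). \tag{5.5}$$

*Case 1:* $\theta\rho\ge1$. First decrease $t$ from one to zero, keeping $s=1$. By (5.3), both $x$ and $y$ move by at most $\theta\|q\|$. Then decrease $s$ to zero. By (5.4), $x$ moves by at most a further $\theta\|p\|$. On this second leg $t=0$, so the movement of $y$ does not enter (5.5).

*Case 2:* $\theta\rho<1$. First decrease $s$ to zero, keeping $t=1$. By (5.4), both $x$ and $y$ move by at most $\theta\|p\|$. Then decrease $t$ to zero. By (5.3), $y$ moves by at most a further $\theta\|q\|$, and the movement of $x$ does not enter (5.5).

In either case, (5.3) and (5.4) show that the path is continuous. Along it, (5.5) gives $E(x)\lesssim\theta\varepsilon^2$. $\square$

**Corollary 5.3** *If $K$ is nonpolyhedral, the bounds (1.5) hold for every $\kappa\ge1$.*

**Proof.** The upper bounds follow from Theorem 5.2. Every depth is at least one, so the lower bounds need proof only for $\kappa\ge13$ and $\kappa\ge625$, respectively. Apply Theorem 4.2 with $N=\sqrt{\kappa^2-1}$ in the first case and $N=\sqrt{\kappa/4-1}$ in the second. Then $N\ge4$, and $N/12$ is at least $\kappa/13$ and $\sqrt\kappa/25$, respectively. $\square$

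## 6 Stationary Points and the Trace

The trace is not a residual measure, which is why Corollary 4.3 does not apply to $\varphi$. We now ask which other functions share its stationary point property. Call $h\in C^1(\mathcal J)$ *reliable* if, for every strongly convex quadratic program, every stationary point of $x\mapsto h(\Phi(x,F(x)))$ solves (1.1).

For a primitive idempotent $c$, the component of $z$ in $J(c,\frac12)$ is

$$z_{1/2}(c)=2\big(c\circ z-\langle z,c\rangle c\big).$$

Define

$$\mathcal O_\nu=\{z\in\mathcal J_\nu:\ z-z_{1/2}(c)\in\operatorname{int}K_\nu\text{ for some primitive idempotent }c\in\mathcal J_\nu\},$$

where $K_\nu$ is the cone of $\mathcal J_\nu$. Put $\mathcal O=\mathcal O_1\times\dots\times\mathcal O_m$. This is an open cone containing $\operatorname{int}K$.

**Lemma 6.1** *Let $\mathcal J$ be simple, and let $z,w\notin\mathbb Re$. The primitive idempotents $c$ satisfying*

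$$\langle w,c\rangle\,\langle w,z_{1/2}(c)\rangle\ne0$$

*are dense in the set of all primitive idempotents.*

**Proof.** The primitive idempotents form an orbit of a connected Lie group, and both factors are real-analytic functions on that group. It suffices to show that neither vanishes identically. For the first, this follows from the spectral decomposition of $w\ne0$.

Suppose the second vanishes identically. Choose a spectral decomposition $z=\sum_i\lambda_ic_i$ such that $w\perp J_{ij}$ whenever $i\ne j$ and $\lambda_i=\lambda_j$. To do so, take for each distinct eigenvalue of $z$ its full spectral idempotent $p$, and diagonalize the component of $w$ in $J(p,1)$.

If $\lambda_i\ne\lambda_j$, take $f\in J_{ij}$ with $\|f\|^2=2$. By (2.1),

$$c(\vartheta)=\tfrac12\big[c_i+c_j+\cos\vartheta\,(c_i-c_j)+\sin\vartheta\,f\big] \tag{6.1}$$

is an idempotent of trace one, hence primitive. Direct calculation gives

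$$z_{1/2}(c(\vartheta))=\tfrac12(\lambda_i-\lambda_j)\sin\vartheta\,\big[\sin\vartheta\,(c_i-c_j)-\cos\vartheta\,f\big].$$

This is orthogonal to $w$ for all $\vartheta$ and $f$. Hence $w\perp J_{ij}$ and $\langle w,c_i\rangle=\langle w,c_j\rangle$. Since $z$ has at least two distinct eigenvalues, all the numbers $\langle w,c_i\rangle$ coincide. Thus $w\in\mathbb Re$, a contradiction. $\square$

Given $h$, define $g\in C^1(\mathbb R^m)$ by

$$g(t)=h\big(t_1e^{(1)}/r_1,\dots,t_me^{(m)}/r_m\big).$$

**Theorem 6.2** *If $h\in C^1(\mathcal J)$ is reliable, then*

$$h(z)=g\big(\operatorname{tr}z^{(1)},\dots,\operatorname{tr}z^{(m)}\big)\qquad\text{for all }z\in\operatorname{cl}\mathcal O. \tag{6.2}$$

**Proof.** We claim that $\nabla h(z)^{(\nu)}\in\mathbb Re^{(\nu)}$ for every $z\in\mathcal O$ and every $\nu$. Suppose this fails at $z$ in block $k$. Then $r_k\ge2$. By continuity, we may also assume $z^{(k)}\notin\mathbb Re^{(k)}$.

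In each block choose a primitive idempotent $c^{(\nu)}$ as in the definition of $\mathcal O_\nu$. That condition is open in $c^{(\nu)}$. By Lemma 6.1, we can therefore also arrange

$$\langle\nabla h(z),c^{(k)}\rangle\,\big\langle\nabla h(z),z^{(k)}_{1/2}(c^{(k)})\big\rangle\ne0. \tag{6.3}$$

Put $c=\sum_\nu c^{(\nu)}$ and $\zeta=z/\gamma$, and take Peirce components with respect to $c$. Then $\zeta_0\in K$ and $\langle\zeta,c^{(\nu)}\rangle>0$ for all $\nu$. For large $\xi$, define

$$x=\xi c+\xi^{-1}\zeta_{1/2}+\sqrt{\zeta_0},\qquad y=\sum_\nu\eta_\nu c^{(\nu)},\qquad \eta_\nu=\pm\langle\zeta,c^{(\nu)}\rangle^{1/2}.$$

The signs will be chosen below.

When $\xi>\alpha\max_\nu|\eta_\nu|$, the right side of (3.3) agrees near $(x,y)$ with the polynomial map

$$P(x,y)=\gamma\,(x^2-x_1^2+y_1^2).$$

At our point, its value is independent of the signs and tends to $z$ as $\xi\to\infty$. Put $w=\nabla h(P(x,y))$. The partial gradients of $h\circ P$ at this point are

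$$2\gamma\,(x\circ w-x_1\circ w_1)\qquad\text{and}\qquad 2\gamma\,y_1\circ w_1 .$$

Their inner product is

$$\frac{2\gamma^2}{\xi}\sum_\nu\eta_\nu\,\langle w,c^{(\nu)}\rangle\,\langle w,\zeta^{(\nu)}_{1/2}\rangle. \tag{6.4}$$

Fix $\xi$ so large that $P(x,y)\ne0$ and the $k$th summand is nonzero; this is possible by (6.3). Choose the signs so that every summand is nonpositive. Then (6.4) is negative.

By Lemma 3.2, for large $\Lambda$ the point $\tilde y=y+\Lambda(e-c)$ satisfies

$$\Phi(x,\tilde y)\ne0,\qquad\langle d_x,d_y\rangle<0,\qquad\text{where }(d_x,d_y)=\nabla(h\circ\Phi)(x,\tilde y).$$

Define $Q$ by the BFGS-type formula

$$Qv=v-\frac{\langle d_y,v\rangle}{\|d_y\|^2}\,d_y-\frac{\langle d_x,v\rangle}{\langle d_x,d_y\rangle}\,d_x .$$

This operator is self-adjoint and positive definite, and $Qd_y=-d_x$. For $F(x')=Q(x'-x)+\tilde y$, the gradient of $h(\Phi(x',F(x')))$ at $x'=x$ is $d_x+Qd_y=0$. Thus $x$ is a spurious stationary point. This contradicts reliability and proves the claim.

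Given $z\in\mathcal O$, let $z^\circ$ have blocks $(\operatorname{tr}z^{(\nu)})e^{(\nu)}/r_\nu$. The segment from $z$ to $z^\circ$ stays in $\mathcal O$, as the same idempotents serve along it. Every block of $z-z^\circ$ is traceless. By the claim, $h$ is constant on the segment. This proves (6.2) on $\mathcal O$, and continuity extends it to the closure. $\square$

**Corollary 6.3** *Let $h\in C^1(\mathcal J)$. Suppose either that $K$ is a product of half-lines and second-order cones, or that $h$ is real-analytic. Then $h$ is reliable if and only if (6.2) holds and*

$$\text{for every } t\in\mathbb R^m_+\setminus\{0\}\text{ there is an index }\nu\text{ with }t_\nu\,\partial_\nu g(t)\ne0. \tag{6.5}$$

*In that case, for every $C^1$ map $F$, each stationary point of $h(\Phi(x,F(x)))$ at which $F'(x)$ is positive definite solves (1.1).*

**Proof.** Condition (6.2) is necessary by Theorem 6.2, so assume it. We first show that

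$$h(\Phi(x,y))=g\big(\varphi^{(1)},\dots,\varphi^{(m)}\big)\qquad\text{for all }x,y, \tag{6.6}$$

where $\varphi^{(\nu)}=\varphi(x^{(\nu)},y^{(\nu)})$.

In a simple algebra of rank two, the idempotent $c=c(\pi/2)$ from (6.1) satisfies $z-z_{1/2}(c)=\frac12(\operatorname{tr}z)e$. Hence $\mathcal O_\nu=\{z:\operatorname{tr}z>0\}$ whenever $r_\nu\le2$. Under the first hypothesis, $\operatorname{cl}\mathcal O$ therefore contains the range of $\Phi$. Under the second, (6.2) extends to all of $\mathcal J$ by analyticity. This proves (6.6).

Write $t_\nu=\varphi^{(\nu)}$. The $\nu$th block of $(d_x,d_y)=\nabla(h\circ\Phi)$ is $\partial_\nu g(t)\,\nabla\varphi^{(\nu)}$. By Proposition 2.1(a) and (b), $\langle d_x,d_y\rangle\ge0$, and $(d_x,d_y)=0$ exactly when $t_\nu\partial_\nu g(t)=0$ for all $\nu$.

At a stationary point with $F'(x)$ positive definite, the equation $d_x+F'(x)^Td_y=0$ forces $d_x=d_y=0$. If (6.5) holds, then $t=0$, and $x$ is a solution.

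If (6.5) fails at some $t$, use homogeneity in each block to choose $(x,y)$ with $\varphi^{(\nu)}=t_\nu$ for all $\nu$. Then $x$ is a spurious stationary point for $F(x')=x'-x+y$. $\square$

## 7 Final Remarks

On a nonpolyhedral symmetric cone, the stationary point theorem of Kong, Tunçel and Xiu does not extend from $\varphi_\alpha$ to any residual measure of $\Phi_\alpha$ or $\Theta$, even for strongly convex quadratic programs. The bounds (1.5) give the exact order of this failure in the condition number. A Gauss–Newton or Levenberg–Marquardt step vanishes at a local minimizer of $\|\Theta\|^2$, so these methods need an additional safeguard, such as descent steps for $\varphi_\alpha$.

Our lower bounds concern continuous paths. They do not bound the iteration count of a method that may jump across a ridge. In addition, when a simple factor has rank at least three and $h$ is merely $C^1$, Theorem 6.2 determines $h$ only on $\operatorname{cl}\mathcal O$. We do not know how much freedom remains on the rest of the range of $\Phi_\alpha$, or whether the constant $C$ in (1.5) can be made independent of the dimension.
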